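# The worst-case efficiency of focused model averaging based on weighted composite quantile regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Xu, Wang & Huang (2014) average weighted composite quantile regression (WCQR) estimators with smoothed focused information criterion (FIC) weights. When the efficiency $\eta$ of WCQR is near one, the average is expected to be nearly as efficient as its maximum likelihood counterpart. We determine when this holds uniformly over designs, focus parameters and local coefficients. We use limiting risks, with the sample size tending to infinity first, and assume that the narrow-model variance is at least a fixed fraction $v\in(0,1)$ of the full-model variance. If all submodels of $q$ optional covariates are averaged with a fixed smoothing parameter, the worst-case relative efficiency has exact order $\eta/[1+\min\{(1-\eta)^2q^3,q\}]$. As $q\to\infty$, it tends to one if and only if $(1-\eta)q^{3/2}\to0$. For normal errors and $K$ equally spaced, optimally weighted quantiles, this means $K\log K\gg q^{3/2}$. No choice of the smoothing parameter makes the worst case tend to one as $\eta\to1$ uniformly in $q$. Giving half of the prior weight to the full model does.

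*Key words:* Composite quantile regression; Focused information criterion; Frequentist model averaging; Lower bound; Relative efficiency.

*Running headline:* Worst-case efficiency of focused model averaging

## 1 Introduction

The risk of an average with fixed weights changes little when the estimators being averaged are replaced by slightly noisier ones. With data-driven weights this is less clear. The smoothed FIC weights of Hjort & Claeskens (2003), built on the criterion of Claeskens & Hjort (2003), measure the bias of each submodel in units of a standard error. A larger standard error therefore makes every biased submodel look better, and there may be exponentially many such submodels.

The issue is central to the proposal of Xu et al. (2014). They average WCQR estimators (Zou & Yuan, 2008; Bradic et al., 2011) in an additive partially linear model, and compare the result (F-WCQR) with the same average of maximum likelihood estimators (F-MLE). They argue that the variance factor $\sigma^2_{wcqr}$ can be brought close to $\sigma^2_{mle}$, report high efficiency of F-WCQR relative to F-MLE in simulations with three optional covariates, and leave the theory open. They also find about five quantiles sufficient, and in their data analysis they average over 32 submodels drawn at random from 512.

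The ratio $\eta=\sigma^2_{mle}/\sigma^2_{wcqr}$ has since been studied in detail. Zhao & Xiao (2014) showed that optimally combined quantiles approach the information bound. Bloznelis et al. (2019) compared composite and averaged quantile estimators, and Feng et al. (2024) identified the best variance available from a convex loss. These results concern the estimator before submodels are averaged.

On the averaging side, Hjort & Claeskens (2003) and Cunen & Hjort (2020) compare limiting risks numerically; see Claeskens & Hjort (2026) for a recent account. The risk bounds of Leung & Barron (2006) and Cui & Yang (2026) concern a whole mean vector under least squares. We know of no earlier bound on the efficiency of F-WCQR relative to F-MLE.

Our contributions are three-fold. They concern limiting risks, with the ratio of narrow-model to full-model variance bounded below.

1. For all $2^q$ submodels and a fixed smoothing parameter, we find the order of the worst-case relative efficiency for every $\eta$. The threshold for uniform efficiency is $1-\eta\asymp q^{-3/2}$. We obtain the exact constant when $\eta$ is fixed, and the whole transition curve when the variance ratio tends to one.
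2. We show that tuning the smoothing parameter cannot remove the loss uniformly in $q$. For a random list of a fixed number (at least three) of submodels, the worst-case efficiency is zero with probability tending to one as $q\to\infty$.
3. We give a simple change of the weights for which the worst-case efficiency tends to one as $\eta\to1$, uniformly in $q$.

Two ingredients are familiar. Our upper bounds on risk start from the usual entropy bounds for exponential weights, as in Leung & Barron (2006). Our examples exploit the weight that near-duplicate models accumulate, which motivates the dilution priors of George (2010).

Section 2 sets up the limit problem. Section 3 states the results, Section 4 gives two numerical examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Notation and conditions

The model is

$$Y=a_0+\sum_{j=1}^m f_j(X_j)+\mathbf Z^T\boldsymbol\beta+\varepsilon,\qquad \boldsymbol\beta=(\boldsymbol\beta_{f,0}^T,\,n^{-1/2}\boldsymbol\delta^T)^T,\tag{1}$$

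with $p_f$ protected and $q$ optional linear covariates. A submodel is the set $S\subset\{1,\dots,q\}$ of optional covariates that it keeps. We write $F$ for the full model and $\emptyset$ for the narrow one. The matrix $\Pi_S$ selects the coordinates used by $S$, and $\Pi_u$ selects the optional coordinates. The focus $\mu(\boldsymbol\beta)$ has gradient $\mu_\beta\ne0$ at $(\boldsymbol\beta_{f,0}^T,0)^T$. Put

$$\boldsymbol\Sigma=\mathrm{var}\{\mathbf Z-E(\mathbf Z|\mathbf X)\},\quad \mathbf H_S=\Pi_S^T(\Pi_S\boldsymbol\Sigma\Pi_S^T)^{-1}\Pi_S,\quad V=\mu_\beta^T\boldsymbol\Sigma^{-1}\mu_\beta,\quad \boldsymbol\delta_*=(0,\boldsymbol\delta^T)^T.$$

We call $(p_f,\boldsymbol\Sigma,\mu_\beta,\boldsymbol\delta)$, with $\boldsymbol\Sigma$ positive definite, a *configuration*.

*Condition 1:* The submodel estimators $\hat\mu_S$ and the full-model estimator $\hat{\boldsymbol\delta}$ satisfy, jointly,

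$$n^{1/2}(\hat\mu_S-\mu_{true})\xrightarrow{d}\sigma\mu_\beta^T\mathbf H_S\mathbf G+\mu_\beta^T(\mathbf H_S\boldsymbol\Sigma-\mathbf I)\boldsymbol\delta_*,\qquad \hat{\boldsymbol\delta}\xrightarrow{d}\boldsymbol\delta+\sigma\Pi_u\boldsymbol\Sigma^{-1}\mathbf G,\tag{2}$$

where $\mathbf G\sim N(0,\boldsymbol\Sigma)$ and $\sigma$ is $\sigma_{wcqr}$ or $\sigma_{mle}$ according to the method. Moreover $\eta=\sigma^2_{mle}/\sigma^2_{wcqr}\in(0,1)$, and $\sigma,\boldsymbol\Sigma,\mu_\beta$ are known or consistently estimated.

*Condition 2:* The variance ratio $v_0=\mu_\beta^T\mathbf H_\emptyset\mu_\beta/V$ is at least $v$, where $v\in(0,1)$.

For WCQR, (2) is given by Theorem 1 and Corollary 1 of Xu et al. (2014) under their Conditions 1–4. With levels $\tau_k$, weights $w_k$, error density $g$ and error quantiles $\xi_k$,

$$\sigma^2_{wcqr}=\frac{\sum_{k,l=1}^K w_kw_l\{\min(\tau_k,\tau_l)-\tau_k\tau_l\}}{\{\sum_{k=1}^K w_kg(\xi_k)\}^2}.\tag{3}$$

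For maximum likelihood, see their Section 3.1.

The score $\mathrm{FIC}_S$ is the second moment of the first limit in (2), with $\boldsymbol\delta\boldsymbol\delta^T$ replaced by $\hat{\boldsymbol\delta}\hat{\boldsymbol\delta}^T-\sigma^2\Pi_u\boldsymbol\Sigma^{-1}\Pi_u^T$. (The factor $\sigma^2$, which unbiasedness requires, is not printed in their (11)–(12).) Given prior weights $\pi_S\ge0$ summing to one and a smoothing parameter $\kappa>0$, the averaged estimator is

$$\hat\mu=\sum_S\hat c_S\hat\mu_S,\qquad \hat c_S\propto\pi_S\exp\Big(-\frac{\kappa\,\mathrm{FIC}_S}{2\sigma^2V}\Big),\qquad\sum_S\hat c_S=1.\tag{4}$$

The rule (15) of Xu et al. (2014) takes $\pi$ uniform on a list of submodels. The value $\kappa=\infty$ means selection by FIC.

The *risk* of $\hat\mu$ is the second moment of the limit law of $n^{1/2}(\hat\mu-\mu_{true})$. The relative efficiency RE is the risk of F-MLE divided by that of F-WCQR, both with the same $\pi$ and $\kappa$. For given $q,\pi,\kappa,\eta$ and $v$, we study

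$$\mathcal E=\inf\{\mathrm{RE}:\text{ configurations satisfying Condition 2}\}.$$

For fixed weights, (2) gives $\eta\le\mathrm{RE}\le1$. Any further loss is thus caused by the dependence of the weights on the data.

To put the problem in geometric form, let $\boldsymbol\omega=V^{-1/2}\boldsymbol\Sigma^{-1/2}\mu_\beta$ and $\boldsymbol\theta=\boldsymbol\Sigma^{1/2}\boldsymbol\delta_*/\sigma_{mle}$. Let $\mathbf g_j$ be column $p_f+j$ of $\boldsymbol\Sigma^{-1/2}$, and let $\mathbf r_S$ be the projection of the unit vector $\boldsymbol\omega$ on $\mathrm{span}\{\mathbf g_j:j\notin S\}$. With $\mathbf N$ standard normal and $t>0$, define

$$u_S=\mathbf r_S^T\mathbf r_S,\qquad N_S=\mathbf r_S^T\mathbf N,\qquad b_S(t)=t\,\mathbf r_S^T\boldsymbol\theta+N_S,$$

$$c_S(t)\propto\pi_S\exp\{\kappa u_S-\kappa b_S(t)^2/2\},\qquad h(t)=\sum_Sc_S(t)b_S(t),\qquad f(t)=\|N_\emptyset-h(t)\|_2.\tag{5}$$

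The $c_S(t)$ sum to one, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Note that $b_F=u_F=0$ and $u_S\le u_\emptyset=1-v_0$.

**LEMMA 1.** *Under Condition 1, with $t=\sigma_{mle}/\sigma$, the risk of (4) is*
$$\sigma^2V\,E\{\boldsymbol\omega^T\mathbf N-h(t)\}^2=\sigma^2V\{v_0+f(t)^2\}.$$
*Hence*

$$\mathrm{RE}=\eta\,\frac{v_0+f(1)^2}{v_0+f(\eta^{1/2})^2}.\tag{6}$$

*Conversely, take linearly independent vectors $\boldsymbol\omega,\mathbf g_1,\dots,\mathbf g_q$ in any Euclidean space, with $\boldsymbol\omega$ of unit length, and any $\boldsymbol\theta$. The resulting risks are those of a configuration with $p_f=1$ and $\mu=\beta_1$.*

## 3 Relative efficiency of F-WCQR

The bounds are expressed through the decreasing function

$$T(x)=\min_y\frac{1+y^2}{1+(y+x)^2}=\{(1+x^2/4)^{1/2}+x/2\}^{-2},\qquad x\ge0.$$

It satisfies $T(0)=1$ and $T(x)\sim x^{-2}$ as $x\to\infty$. Our first result is a guarantee that depends on the submodels only through the prior weight of the full model.

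**THEOREM 1.** *Assume Conditions 1–2, $0<\kappa<\infty$ and $\pi_F\ge e^{-L}$. Put*

$$\lambda=L+\kappa+2,\qquad A=(2\lambda/\kappa)^{1/2},\qquad D=\min\{1+A,\ 5(1+\kappa^{-1/2})\lambda^{3/2}\log(1/\eta)\}.$$

*Then the risk of (4) is at most $(1+A)^2\sigma^2V$, and*

$$\eta\,T(Dv^{-1/2})\le\mathrm{RE}\le\eta/T(Dv^{-1/2}).$$

For the uniform prior on all submodels, $L=q\log2$. The main theorem shows that the guarantee then has the right order, including the power $3/2$. Define

$$\psi_a(s)=\frac{a\{e^{s(1-a^2)}-1\}}{ae^{s(1-a^2)}+1},\qquad\Psi(s)=\max_{0\le a\le1}\psi_a(s).$$

**THEOREM 2.** *Assume Condition 1, let $\pi$ be uniform on all $2^q$ submodels, and fix $\kappa\in(0,\infty)$. Let $q\to\infty$, let $\eta=\eta_q\in(0,1)$ be arbitrary, and put*

$$L=q\log2,\qquad\Delta_q=(2L/\kappa)^{1/2}\,\Psi\{(1-\eta)L\}.$$

*(a) For any $v=v_q\in(0,1)$, we have $\mathcal E\le\{1+o(1)\}\eta T(\Delta_q)$. If $v_q\to1$, then $\mathcal E\sim\eta T(\Delta_q)$.*

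*(b) For fixed $v$, with constants depending only on $\kappa$ and $v$,*

$$\mathcal E\asymp\frac{\eta}{1+\min\{(1-\eta)^2q^3,\ q\}},$$

*and $\mathcal E\to1$ if and only if $(1-\eta)q^{3/2}\to0$.*

*(c) For fixed $v$ and $\eta$, we have $\mathcal E\sim\kappa\eta v/(2q\log2)$. Along a suitable sequence of configurations satisfying Condition 2, F-MLE has risk $\{v+o(1)\}\sigma^2_{mle}V$ while F-WCQR has risk $\{1+o(1)\}(2L/\kappa)\sigma^2_{wcqr}V$.*

In part (c), F-MLE has asymptotically the smallest risk that Lemma 1 allows. At the same parameter value, F-WCQR has asymptotically the largest risk that Theorem 1 allows. This happens however close the fixed $\eta$ is to one.

Part (c) also shows that the maximum risk of smoothed FIC, relative to the full model, is asymptotic to $2q(\log2)/\kappa$. For selection by FIC this ratio never exceeds $(1+\sqrt2)^2$, because the selected model has $b_S^2\le2u_S\le2$.

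### 3.1 Rationale behind the exponent 3/2

Most of our examples have the following form. Split the optional covariates into blocks $I_1,\dots,I_k$. Give block $i$ a bias $d_i\in\mathbb R$ and a variance $\alpha_i\ge0$, with $\sum_i\alpha_i\le1-v$. For independent standard normal $U_i$, the *block scheme* is

$$N_S=\sum_{i:I_i\not\subset S}\alpha_i^{1/2}U_i,\qquad b_S(t)=t\sum_{i:I_i\not\subset S}d_i+N_S,\qquad u_S=\sum_{i:I_i\not\subset S}\alpha_i,\qquad v_0=1-\sum_i\alpha_i.$$

**LEMMA 2.** *For any $\pi$ and finite $\kappa$, the two risks computed from a block scheme through (5) are simultaneous limits of the risks of configurations satisfying Condition 2. In particular, $\mathcal E$ is at most the value of (6) for the scheme.*

A block represents covariates with a nearly constant sum, such as shares of a total. Omitting one of them then has almost the same effect as omitting all. If every $\alpha_i$ is zero we call the scheme *noiseless*. This is the limit of large coefficients on covariates only weakly related to the focus. In that case $h$ is not random, and (6) equals $\eta\{1+h(1)^2\}/\{1+h(\eta^{1/2})^2\}$.

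Take a noiseless scheme with two blocks of sizes $q_1,q_2$, and with $d_1=-aB$ and $d_2=(1+a)B$. Writing $n_i=2^{q_i}-1$, the submodels fall into four classes:

$$\begin{array}{l|cccc}b_S(1)&0&-aB&B&(1+a)B\\\hline\text{number of submodels}&1&n_1&n_1n_2&n_2\end{array}\tag{7}$$

The two middle classes are numerous enough to carry nearly all the weight even when $B$ has order $q^{1/2}$. We can balance them so that their biases cancel for F-MLE. Passing to F-WCQR changes their log odds by $\kappa(1-\eta)(1-a^2)B^2/2$, which has order $(1-\eta)q$. While this change is small, it creates a bias of order $(1-\eta)q^{3/2}$.

Near collinearity is used to reach the sharp rate, but the efficiency tends to zero without it.

**PROPOSITION 1.** *In the setting of Theorem 2(c), restrict the infimum defining $\mathcal E$ to matrices $\boldsymbol\Sigma$ in any neighbourhood of the identity. It is still at most $\{1+o(1)\}\kappa\eta/(2\log q)$.*

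### 3.2 The number of quantiles

**COROLLARY 1.** *In the setting of Theorem 2(b), let the errors be normal, and let WCQR use $K=K_q\ge2$ levels with the nonnegative weights that minimize (3). If $\tau_k=k/(K+1)$, then $\mathcal E\to1$ if and only if $K\log K/q^{3/2}\to\infty$. If the levels are also optimized, then $\mathcal E\to1$ if and only if $K/q^{3/4}\to\infty$.*

A number of quantiles that is adequate within every submodel can therefore be far from adequate for the average.

### 3.3 Other smoothing parameters and random lists

One might try to avoid the loss by letting $\kappa$ depend on $q$, or by returning to selection.

**THEOREM 3.** *Assume Condition 1 and let $\pi$ be uniform on all submodels. There is an absolute constant $c_0>0$ such that, for all fixed $\eta,v\in(0,1)$,*

$$\limsup_{q\to\infty}\ \sup_{0<\kappa\le\infty}\mathcal E\le\eta\{1-c_0(1-v)\}.$$

The right side stays away from one as $\eta\to1$.

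Another option is a short list of submodels. If the list has $M$ members and includes $F$, Theorem 1 applies with $L=\log M$. Without $F$ there may be no guarantee at all.

**THEOREM 4.** *Assume Condition 1 and let $\pi$ be uniform on a list that excludes $F$. For an optional covariate $j$, consider the listed models that omit some covariate other than $j$. Let $n_+$ of them keep $j$ and $n_-$ omit it. If $n_+$ and $n_-$ are positive and unequal for some $j$, then $\mathcal E=0$ for all $\eta,v\in(0,1)$ and $\kappa\in(0,\infty)$.*

*For a uniformly drawn list of $M\ge3$ distinct submodels, with $M$ fixed, these hypotheses hold with probability tending to one as $q\to\infty$. For $M=32$ and $q=9$, they hold with probability greater than $0.79$.*

### 3.4 Averaging anchored at the full model

Theorem 1 suggests a remedy. Take a list of $M$ submodels that includes $F$. Spread half of the prior weight uniformly over the list and give the other half to $F$. In terms of the average $\hat\mu$ and the weight $\hat c_F$ under the uniform prior, the new estimator is

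$$\tilde\mu=\hat\mu_F+\frac{\hat\mu-\hat\mu_F}{1+M\hat c_F}.\tag{8}$$

It needs no further fitting, since the FIC already requires the full model. Theorem 1 with $L=\log2$ immediately gives the following.

**COROLLARY 2.** *Under Conditions 1–2, with $0<\kappa<\infty$ and $\eta\ge1/2$, the efficiency of the WCQR version of (8) relative to its likelihood version satisfies $|\mathrm{RE}-1|\le C(1-\eta)$. The risk of either version is at most $C\sigma^2V$. Here $C$ depends only on $\kappa$ and $v$.*

For normal errors and either choice of levels in Corollary 1, $K\to\infty$ now suffices for $\mathcal E\to1$, whatever the value of $q$. We do not claim that (8) dominates $\hat\mu$. It moves toward the full model and can give up part of the gain when small models are correct.

## 4 Numerical examples

Table 1 evaluates the scheme (7) directly from (5)–(6). We take $\kappa=2$, as in the simulations of Xu et al. (2014), and $\eta=0.9$. For comparison, five equally spaced, optimally weighted quantiles give $\eta\approx0.92$ under normal errors. By Lemma 2, actual configurations come arbitrarily close to the tabulated values.

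**Table 1: Relative efficiency in two noiseless schemes**

| $q$ | $(q_1,q_2)$ | $aB$ | $B$ | $h(1)$ | $h(\eta^{1/2})$ | RE |
|---|---|---|---|---|---|---|
| 9 | (3, 6) | 1.0 | 2.3 | 0.438 | 0.727 | 0.70 |
| 20 | (6, 14) | 1.7 | 3.6 | 0.403 | 1.565 | 0.30 |

An efficiency of 90% within each submodel becomes 70% with nine optional covariates and 30% with twenty.

## 5 Concluding remarks

Closeness of $\sigma^2_{wcqr}$ to $\sigma^2_{mle}$ carries over to smoothed FIC averaging at a cost governed by the prior weight of the full model. With all submodels weighted equally, and $\kappa$ and $v$ fixed, it carries over uniformly exactly when $1-\eta=o(q^{-3/2})$. These are worst-case statements about limit laws, and they do not contradict favourable simulations at particular parameter values.

We have not determined the exact constant for fixed $v$ when $\eta\to1$. We have also not treated the case $v_0=0$, or limits in which $q$ grows with $n$.

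## Appendix: Technical proofs

The letters $c,C$ without subscripts denote positive constants that do not depend on $q$ or on the configuration. For a family $(x_S)$, write $\langle x\rangle=\sum_Sc_S(t)x_S$, so that $h=\langle b\rangle$.

**Proof of Lemma 1.** The matrix $\mathbf P_S=\boldsymbol\Sigma^{1/2}\mathbf H_S\boldsymbol\Sigma^{1/2}$ projects on the span of the columns of $\boldsymbol\Sigma^{1/2}$ used by $S$. The orthogonal complement of this span is $\mathrm{span}\{\mathbf g_j:j\notin S\}$, so $\mathbf r_S=(\mathbf I-\mathbf P_S)\boldsymbol\omega$. With $\mathbf N=\boldsymbol\Sigma^{-1/2}\mathbf G$, the first limit in (2) is $\sigma V^{1/2}\{\boldsymbol\omega^T\mathbf N-b_S(t)\}$. Its variance is $\sigma^2V(1-u_S)$.

Since $\mathbf r_S$ is orthogonal to the protected columns of $\boldsymbol\Sigma^{1/2}$, the estimated bias converges to $-\sigma V^{1/2}b_S(t)$, whose variance is $\sigma^2Vu_S$. Hence $\mathrm{FIC}_S/(\sigma^2V)$ converges to $1-2u_S+b_S(t)^2$, and the averaged estimator has limit $\sigma V^{1/2}\{\boldsymbol\omega^T\mathbf N-h(t)\}$. The vector $\boldsymbol\omega-\mathbf r_\emptyset$ has squared length $v_0$ and is orthogonal to every $\mathbf r_S$. Thus $\boldsymbol\omega^T\mathbf N-N_\emptyset$ is independent of $N_\emptyset-h(t)$, which gives the risk formula.

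For the converse, the risks depend only on the Gram matrix of $(\boldsymbol\omega,\mathbf g_1,\dots,\mathbf g_q)$ and on the numbers $\mathbf g_j^T\boldsymbol\theta$. Take $\boldsymbol\Sigma^{-1}$ to be that Gram matrix, $\mu=\beta_1$ and $\delta_j=\sigma_{mle}\mathbf g_j^T\boldsymbol\theta$. This is realized in (1) by $\mathbf Z\sim N(0,\boldsymbol\Sigma)$ independent of $\mathbf X$. □

**Proof of Lemma 2.** Suppose first that all $\alpha_i>0$. Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_k,\mathbf e_1',\dots,\mathbf e_q'$ and $\epsilon>0$, and put

$$\boldsymbol\omega=v_0^{1/2}\mathbf e_0+\sum_{i=1}^k\alpha_i^{1/2}\mathbf e_i,\qquad\mathbf g_j=\mathbf e_i+\epsilon\mathbf e_j'\quad(j\in I_i),\qquad\boldsymbol\theta=\sum_{i=1}^kd_i\alpha_i^{-1/2}\mathbf e_i.$$

Lemma 1 gives a configuration. It satisfies Condition 2 because $\mathbf e_0$ is orthogonal to all $\mathbf g_j$. The projection of $\mathbf e_i$ on the span of $l\ge1$ of the vectors $\mathbf g_j$, $j\in I_i$, is their sum divided by $l+\epsilon^2$. Hence $\mathbf r_S\to\sum_{i:I_i\not\subset S}\alpha_i^{1/2}\mathbf e_i$ as $\epsilon\to0$. The risks converge by dominated convergence, since $|h|\le\max_S|b_S|$. For the same reason the risks of a scheme are continuous in $(\alpha_i)$, which covers zero variances. □

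**LEMMA A.1.** *Let $\pi,\kappa,\lambda,A$ be as in Theorem 1. For every configuration or block scheme and every $t>0$:*

*(i) $\langle I(\kappa b^2/2>L+\kappa+x)\rangle\le e^{-x}$ for $x\ge0$. Consequently $\langle b^4\rangle\le A^4$ and $|h|\le A$.*

*(ii) $E\langle N^2\rangle\le4\lambda$.*

*(iii) $|th'(t)|\le(1+4\lambda)(A+\langle N^2\rangle^{1/2})$.*

**Proof.** The full model contributes at least $e^{-L}$ to the normalizing sum in (5), and $u_S\le1$. Therefore

$$c_S(t)\le\pi_S\exp(L+\kappa-\kappa b_S^2/2).\tag{A.1}$$

Summing gives the tail bound. It implies $\langle(\kappa b^2/2)^2\rangle^{1/2}\le L+\kappa+\sqrt2\le\lambda$, which proves (i).

By Jensen's inequality and (A.1), $\langle N^2\rangle/4\le L+\kappa+\log\sum_S\pi_Se^{N_S^2/4}$. Since $Ee^{N_S^2/4}\le\sqrt2$, a second use of Jensen's inequality gives (ii).

Finally $tb_S'=b_S-N_S$, so differentiating (5) gives

$$th'=\langle\{1-\kappa b(b-h)\}(b-N)\rangle.$$

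By (i), $\kappa\langle b^2(b-h)^2\rangle^{1/2}\le2\kappa A^2=4\lambda$. The Cauchy–Schwarz inequality gives (iii). □

**Proof of Theorem 1.** Lemma A.1(i) gives the risk bound and $0\le f\le1+A$. By parts (ii) and (iii) and Minkowski's inequality,

$$\|h(1)-h(\eta^{1/2})\|_2\le\tfrac12\log(1/\eta)(1+4\lambda)(A+2\lambda^{1/2})\le5(1+\kappa^{-1/2})\lambda^{3/2}\log(1/\eta),$$

where we used $\lambda\ge2$. Thus $|f(1)-f(\eta^{1/2})|\le D$. Now use (6), the definition of $T$, and $v_0\ge v$. □

**LEMMA A.2.** *The function $\Psi$ is continuous, $\Psi(s)\asymp\min(s,1)$, $\Psi(s)\sim s/4$ as $s\to0$, and $\Psi(s)\to1$ as $s\to\infty$. If $\nu$ is a law on $[-1,1]$ with mean $m_\nu$ and $0\le s\le s_0$, then*

$$G_s(\nu):=\frac{\int xe^{sx^2}d\nu}{\int e^{sx^2}d\nu}-m_\nu\quad\text{satisfies}\quad|G_s(\nu)|\le\Psi(s)+Cs|m_\nu|,$$

*where $C$ depends only on $s_0$.*

**Proof.** The function $\psi_a(s)$ is jointly continuous, nondecreasing in $s$ and at most one. For $0<a<1$ it is positive when $s>0$ and tends to one as $s\to\infty$. As $s\to0$, $\psi_a(s)=sa(1-a)\{1+O(s)\}$ uniformly in $a$. These facts give the properties of $\Psi$.

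A law with mean zero is a mixture of mean-zero laws on at most two points, and its tilted mean is a weighted average of theirs. The mean-zero law on $\{x,-ax\}$, with $0<|x|\le1$ and $0<a\le1$, has tilted mean $x\psi_a(sx^2)$. Hence $|G_s(\nu)|\le\Psi(s)$ when $m_\nu=0$.

In general, add to $\nu$ an atom of mass $|m_\nu|$ at $-\mathrm{sign}(m_\nu)$ and renormalize. The resulting law $\nu'$ has mean zero and is within $|m_\nu|$ of $\nu$ in total variation. With $p(x)=e^{sx^2}-1\in[0,Cs]$, we have

$$G_s(\nu)=\frac{\int xp\,d\nu-\int x\,d\nu\int p\,d\nu}{1+\int p\,d\nu}.$$

It follows that $|G_s(\nu)-G_s(\nu')|\le Cs|m_\nu|$. □

**LEMMA A.3.** *In the setting of Theorem 2, let $\eta\le\eta_0<\gamma<1$ with $\eta_0,\gamma$ fixed. Take two blocks of sizes $q_1=\lfloor q^{1/2}\rfloor$ and $q_2=q-q_1$, with $(\alpha_1,d_1)=(1-v,0)$ and $(\alpha_2,d_2)=(0,d)$, where $d=\{2\gamma L/(\kappa\eta)\}^{1/2}$. Then $f(1)\to0$ and $f(\eta^{1/2})^2\sim2\gamma L/\kappa$.*

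**Proof.** Put $U=N_\emptyset=\alpha_1^{1/2}U_1$ and $n_i=2^{q_i}-1$. The four classes of submodels have $b_S(t)=0,\ U,\ td,\ td+U$, with total weights proportional to

$$1,\qquad n_1e^{\kappa\alpha_1-\kappa U^2/2},\qquad n_2e^{-\kappa t^2d^2/2},\qquad n_1n_2e^{\kappa\alpha_1-\kappa(td+U)^2/2}.$$

The following estimates are uniform on $\{|U|\le L^{1/8}\}$. The second weight is $\exp[\{1+o(1)\}q^{1/2}\log2]$.

At $t=1$ the last two weights are at most $e^{-cd^2}$, because $\log(n_1n_2)\le L\le(\eta_0/\gamma)\kappa d^2/2$. Hence $h(1)-U\to0$.

At $t=\eta^{1/2}$ the third weight is $\exp[\{1-\gamma+o(1)\}L]$. The last two classes then dominate, and $h(t)\sim td=(2\gamma L/\kappa)^{1/2}$.

The complementary event has probability at most $2\exp(-L^{1/4}/2)$. Since $|h|\le A=O(L^{1/2})$, it contributes $o(1)$ to $f^2$. □

**Proof of Theorem 2.** For (c), Theorem 1 with $D\le1+A$ gives $\mathcal E\ge\{1+o(1)\}\kappa\eta v/(2L)$. Lemmas 2 and A.3, with $\gamma$ tending to one sufficiently slowly, give the reverse inequality and the stated risks.

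For (a), put $s_q=(1-\eta)L$ and $t=\eta^{1/2}$. By passing to subsequences, we may assume that $\eta\to\eta_\infty\in[0,1]$, $s_q\to s\in[0,\infty]$ and $\Delta_q\to\Delta\in[0,\infty]$.

*Upper bound in (a).* If $\eta_\infty<1$, then $T(\Delta_q)\sim\kappa/(2L)$, and Lemma A.3 with $\gamma\uparrow1$ suffices.

Let $\eta_\infty=1$. Fix $a,\gamma\in(0,1)$ and $y\in\mathbb R$. Use the scheme (7) with $q_2=\lfloor\gamma(1-a^2)q\rfloor$ and $q_1=q-q_2$. Define $B>0$ through $z=\kappa B^2/2$ and

$$n_2e^{-(1-a^2)z}=\varrho,\qquad\varrho=a+(1+a)y(2\gamma L/\kappa)^{-1/2}.$$

Then $z=\gamma L+O(1)$ and $\log n_1=(1-\gamma+\gamma a^2)L+O(1)$. At both scales $1$ and $t$, the second class in (7) outweighs the first by a factor of at least $n_1e^{-a^2z}\ge ce^{(1-\gamma)L}$. The third outweighs the fourth by a factor of at least $n_1$.

The odds of the third class to the second are $\varrho$ at scale $1$ and $\varrho R$ at scale $t$, where $R=\exp\{(1-\eta)(1-a^2)z\}$. Therefore

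$$h(1)=B\frac{\varrho-a}{\varrho+1}+o(1)=y+o(1),$$

$$\frac{h(t)}t-h(1)=B\frac{(1+a)\varrho(R-1)}{(\varrho+1)(\varrho R+1)}+o(1)=\{1+o(1)\}B\,\psi_a\{(1-\eta)z\}+o(1).$$

Since $t\to1$, this gives $h(t)=y+\{\chi+o(1)\}\Delta_q+o(1)$, where

$$\chi=\begin{cases}4\gamma^{3/2}a(1-a),&s=0,\\ \gamma^{1/2}\psi_a(\gamma s)/\Psi(s),&0<s<\infty,\\ \gamma^{1/2},&s=\infty.\end{cases}$$

If $\Delta<\infty$, choose the $y$ that attains $T(\chi\Delta)$. If $\Delta=\infty$, choose $y=0$. In both cases (6) is asymptotic to $\eta T(\chi\Delta_q)$. The supremum of $\chi$ over $a$ and $\gamma$ is one, and $T(\chi x)\le\chi^{-2}T(x)$ for $\chi\le1$. This proves the upper bound.

*Lower bound in (a).* Let $v_q\to1$. If $s=\infty$, then $1+A\sim\Delta_q$ and Theorem 1 suffices. Let $s<\infty$. All error terms below are uniform over configurations.

Put $N^*=\max_S|N_S|$. Jensen's inequality, as in Lemma A.1(ii), gives $E(N^*)^2\le4(1-v_q)(L+1)=o(A^2)$. So there is a sequence $\zeta_q\to0$ for which $\mathcal G=\{N^*\le\zeta_qA\}$ has probability tending to one. By Lemma A.1(iii), $|h(t)-h(1)|\le Cs_q(A+N^*)$. Hence

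$$\|\{h(t)-h(1)\}I(\mathcal G^c)\|_2=o(As_q).\tag{A.2}$$

Now work on $\mathcal G$, with brackets taken at scale $1$. Put $x_S=b_S(1)/A$, and let $\bar x_S$ be $x_S$ truncated to $[-1,1]$. Since $b_S(t)=tb_S(1)+(1-t)N_S$, we have $c_S(t)\propto c_S(1)e^{W_S}$, where

$$W_S=\lambda[x_S^2-\{tx_S+(1-t)N_S/A\}^2]=s_qx_S^2+o(s_q)(1+x_S^2).$$

Consequently

$$\frac{h(t)-h(1)}A=\frac{\langle(x-\langle x\rangle)(e^W-1)\rangle+(1-t)\langle(N/A-x)e^W\rangle}{\langle e^W\rangle}.\tag{A.3}$$

By Lemma A.1(i), $\langle I(x^2>1+r)\rangle\le e^{-\lambda r}$ for $r\ge0$. Thus $\langle e^{Cx^2}\rangle=O(1)$ for every fixed $C$, and $\langle(x^2-\bar x^2)^2\rangle\to0$. We also have $|x-\bar x|\le x^2-\bar x^2$, $1-t=o(s_q)$, and

$$|e^W-e^{s_q\bar x^2}|\le\{o(s_q)(1+x^2)+s_q(x^2-\bar x^2)\}e^{C(1+x^2)}.$$

By the Cauchy–Schwarz inequality, (A.3) therefore equals $G_{s_q}(\nu)+o(s_q)$, where $\nu$ is the law of $\bar x$ under the weights $c_S(1)$. The mean of $\nu$ is $h(1)/A+o(1)$. Lemma A.2 gives, on $\mathcal G$,

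$$|h(t)-h(1)|\le A\Psi(s_q)+o(As_q)+Cs_q|h(1)|.$$

Combine this with (A.2), $\|h(1)\|_2\le1+f(1)$ and $As_q\asymp A\Psi(s_q)\sim\Delta_q$. We obtain

$$f(t)\le(1+Cs_q)f(1)+\Delta_q',\qquad\Delta_q'\sim\Delta_q.$$

If $s=0$, then (6) yields $\mathrm{RE}\ge\eta(1+Cs_q)^{-2}T(\Delta_q'v_q^{-1/2})\sim\eta T(\Delta_q)$. If $s>0$, then $\Delta_q\to\infty$, and the triangle inequality yields

$$\eta/\mathrm{RE}\le(1+Cs_q+\Delta_q'v_q^{-1/2})^2\sim1/T(\Delta_q).$$

This proves (a).

*Part (b).* By Lemma A.2, $\Delta_q\asymp\min\{(1-\eta)q^{3/2},q^{1/2}\}$. Considering $\eta\ge1/2$ and $\eta<1/2$ separately shows that $D\le C\Delta_q$. Theorem 1 and (a) now give

$$\eta T(C\Delta_qv^{-1/2})\le\mathcal E\le\{1+o(1)\}\eta T(\Delta_q).$$

Both claims follow, since $T(x)\asymp(1+x^2)^{-1}$, and $T(x)\to1$ if and only if $x\to0$. □

**Proof of Proposition 1.** Use the noiseless scheme with $q$ blocks of size one and all $d_i=d>0$, where $\kappa\eta d^2/2=\gamma\log q$ and $\max(\eta,1/3)<\gamma<1$. In the proof of Lemma 2, the Gram matrix, and hence $\boldsymbol\Sigma$, then tends to the identity.

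The models that omit $l$ covariates have $b_S(t)=ltd$ and total weight proportional to $\binom ql q^{-\gamma t^2l^2/\eta}$. At $t=1$,

$$0\le h(1)\le d\sum_{l\ge1}l\,q^{-l(\gamma/\eta-1)}\to0.$$

At $t=\eta^{1/2}$, relative to $l=1$, the weight of $l=0$ is $q^{\gamma-1}$, and that of each $l\ge2$ is at most $q^{-(l-1)(3\gamma-1)}$. Hence $h(t)^2\sim2\gamma(\log q)/\kappa$. Let $\gamma\uparrow1$. □

**Proof of Corollary 1.** The facts needed about $\eta$ are known (Ogawa, 1951; Xu & Berger, 2019), and we include the short argument. Take $\varepsilon\sim N(0,1)$ and $\phi=\sum_kw_kI(\varepsilon>\xi_k)$. Then (3) equals $\mathrm{var}(\phi)/\mathrm{cov}(\phi,\varepsilon)^2$. Let $J$ indicate which of the $K+1$ cells cut out by the $\xi_k$ contains $\varepsilon$. The ratio is smallest when $\phi$ equals $E(\varepsilon|J)$ up to an additive constant, and this choice has positive weights. Hence $1-\eta=E\,\mathrm{var}(\varepsilon|J)$.

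With optimal levels, this is the least mean squared error of a $(K+1)$-point quantizer of the normal law. It is of exact order $K^{-2}$ (Graf & Luschgy, 2000, Theorem 6.2).

For equally spaced levels, put $K'=K+1$. The normal quantile function $Q$ satisfies $Q'(u)\asymp u^{-1}\{\log(1/u)\}^{-1/2}$ on $(0,2/3]$. Cell $k$, for $2\le k\le\lceil K'/2\rceil$, therefore has conditional variance of exact order $1/\{k^2\log(K'/k)\}$. The first cell has conditional variance $O(1/\log K')$, because $|Q(u)-Q(u')|\le C|\log(u/u')|(\log K')^{-1/2}$ for $u,u'\le1/K'$. Summing, with a split at $k=\sqrt{K'}$, and using symmetry gives $1-\eta\asymp1/(K\log K)$. Now apply Theorem 2(b). □

**Proof of Theorem 3.** Put $L=q\log2$ and $\alpha=1-v$. It suffices to treat sequences $\kappa=\kappa_q$ lying in one of the following two ranges.

*Case 1: $\kappa\le2\cdot10^4L/\alpha$.* Use one noiseless block with $d^2=(1+\eta)L/(\kappa\eta)$. The odds of the proper submodels to $F$ are $(2^q-1)e^{-\kappa t^2d^2/2}$. They tend to zero at $t=1$ and to infinity at $t=\eta^{1/2}$. Hence $h(1)=o(d)$ and $h(\eta^{1/2})^2\sim\eta d^2\ge L/\kappa$. This gives

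$$\mathcal E/\eta\le\{1+\alpha/(2\cdot10^4)\}^{-1}+o(1).$$

*Case 2: $\kappa>2\cdot10^4L/\alpha$, including $\kappa=\infty$.* Take orthonormal $\mathbf e_*,\mathbf e_0,\dots,\mathbf e_q$ and put

$$\boldsymbol\omega=v^{1/2}\mathbf e_*+\alpha^{1/2}\mathbf e_0,\qquad\mathbf g_j=\mathbf e_0+\mathbf e_j,\qquad\boldsymbol\theta=(2\log q)^{1/2}\sum_{j\ge1}\mathbf e_j.$$

Condition 2 holds. Write $U_j=\mathbf e_j^T\mathbf N$ and $D_j=t(2\log q)^{1/2}+U_0+U_j$. If $S$ omits $l\ge1$ covariates, then $\mathbf r_S=\alpha^{1/2}\sum_{j\notin S}\mathbf g_j/(l+1)$. So

$$u_S=\alpha\rho_S,\qquad b_S=\alpha^{1/2}\rho_S\bar D_S,$$

where $\rho_S=l/(l+1)$ and $\bar D_S$ is the mean of the omitted $D_j$. Put $\rho_F=0$, $H=\alpha^{-1/2}h$ and $\bar\rho=\langle\rho\rangle$. The risk divided by $\sigma^2V$ is $v+\alpha\|U_0-H\|_2^2$.

The weights minimize $\langle b^2-2u\rangle$ minus $2/\kappa$ times their entropy, and the entropy is at most $L$. With $\zeta=10^{-4}$, this gives

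$$H^2-2\bar\rho\le\alpha^{-1}\min_S(b_S^2-2u_S)+\zeta.\tag{A.4}$$

Taking $S=F$ shows that $H^2\le2+\zeta$.

Let $y=0$ if $t=\eta^{1/2}$, and $y=\max(U_0,0)$ if $t=1$. Given $U_0$ and $\epsilon>0$, the number of $D_j$ in $(y,y+\epsilon)$ is binomial with mean tending to infinity. For each fixed $l$, we can thus omit $l$ covariates with $\bar D_S=y+o_p(1)$. Letting $l$ grow in (A.4) gives

$$H^2+2(1-\bar\rho)\le y^2+\zeta+o_p(1).\tag{A.5}$$

At $t=\eta^{1/2}$ it follows that $|H|\le0.01+o_p(1)$. Since $H$ is bounded, $\liminf\|U_0-H\|_2\ge0.99$.

At $t=1$ the same bound on $|H|$ holds on $\{U_0\le0\}$. Also $\min_jD_j=U_0+o_p(1)$, so on $\{U_0>0\}$ we have

$$\bar\rho U_0-o_p(1)\le H\le U_0+0.01+o_p(1).$$

On $\{0<U_0\le1\}$, inserting the left inequality in (A.5) gives

$$(1-\bar\rho)^2\le(1-\bar\rho)\{2-U_0^2(1+\bar\rho)\}\le\zeta+o_p(1).$$

Altogether, $|U_0-H|\le|U_0|I\{U_0\notin(0,1]\}+0.01+o_p(1)$. The first term has $L^2$ norm less than $0.95$, so $\limsup\|U_0-H\|_2\le0.96$. Hence

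$$\limsup\mathcal E/\eta\le\frac{v+0.96^2\alpha}{v+0.99^2\alpha}\le1-\frac\alpha{20}.$$

The two cases prove the theorem. □

**Proof of Theorem 4.** Use a noiseless scheme whose first block holds all covariates except $j$ and whose second block is $\{j\}$. Put $d_1=B$ and $d_2=-B-B'$, where $B'>0$ solves $\kappa(B^2-B'^2)/2=\log(n_+/n_-)$, and let $B\to\infty$. Then $B-B'\to0$.

The list has $n_+$ models with $b_S(1)=B$ and $n_-$ with $b_S(1)=-B'$. It has at most one other model, with $b_S(1)=-B-B'$, whose weight is exponentially small in $B^2$. The odds of the first group to the second are $1$ at $t=1$ and $R=(n_+/n_-)^{1-\eta}\ne1$ at $t=\eta^{1/2}$. Thus $h(1)\to0$, while

$$|h(\eta^{1/2})|\sim\eta^{1/2}B\,|R-1|/(R+1)\to\infty.$$

Lemma 2 gives $\mathcal E=0$.

For fixed $M$, draw $M$ submodels independently and uniformly. With probability tending to one they are distinct, each omits at least two covariates, and some covariate $j$ is omitted by exactly one of them. Then $(n_+,n_-)=(M-1,1)$, as required.

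For $M=32$ and $q=9$, fix $j=1$. The list contains $F$ with probability $1/16$. The probability that it excludes $F$ and has $n_+n_-=0$ is at most $2(257/512)^{32}<10^{-9}$. If it excludes $F$, then $n_++n_-\in\{31,32\}$, so $n_+=n_-$ forces both to equal 16. This has probability at most $\binom{256}{16}^2/\binom{512}{32}<0.145$. The three probabilities sum to less than $0.21$. □
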